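\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ba}{\mathrm{ba}}
\newcommand{\clconv}{\mathrm{cl\,conv}}

\title{Karush--Kuhn--Tucker conditions at a single point for approximate Pareto
solutions of infinitely constrained problems in separable Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a fuzzy Karush--Kuhn--Tucker rule for approximate Pareto solutions of a
Lipschitz vector optimization problem with arbitrarily many constraints on a
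separable Banach space. All Clarke subdifferentials are taken at one feasible point,
the residual is measured in norm and has the optimal size, and no continuity of the
subdifferentials in the constraint index is required. The only constraint
qualification is that the reference point be a limit of strictly feasible points.
When the constraints depend continuously on a compact index, the multiplier is a Radon
measure, and finitely many multipliers always suffice if and only if the space contains
no copy of $\ell_1$. This strengthens and corrects the necessary conditions of Son,
Tuyen and Wen. The proof rests on a variational principle for compact convex families
of Lipschitz functions. We apply the results to nonconvex cone constraints and to
supremum functions.
\end{abstract}

\section{Introduction}

We consider the vector optimization problem
\begin{equation}\label{VP}\tag{VP}
\begin{split}
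&\mathrm{Min}_{\,\R^m_+}\ f(x):=(f_1(x),\ldots,f_m(x))\\
&\text{s.t.}\ \ x\in C:=\{x\in\Omega\mid g_t(x)\leqq 0,\ t\in T\}.
\end{split}
\end{equation}
Here $\Omega$ is a closed subset of a real Banach space $X\ne\{0\}$, the index set $T$
is nonempty, and the functions $f_i$, $i\in I:=\{1,\ldots,m\}$, and $g_t$, $t\in T$,
are locally Lipschitz on $X$. We write $G:=\sup_{t\in T}g_t$.

In infinite dimensions \eqref{VP} often has only approximate solutions, and one wants
to find near each of them a point that almost satisfies the Karush--Kuhn--Tucker (KKT)
conditions. Ekeland's principle \cite{Ekeland} gives such conditions in terms of $G$.
The difficulty is to pass from $G$ to the functions $g_t$. If $\dim X<\infty$, one can
approximate $G$ locally uniformly by finite maxima. If $\dim X=\infty$, this is
impossible in general, even for compact $T$.

Son, Tuyen and Wen \cite[Theorem 3.1]{STW} considered a $\xi$-weakly Pareto solution
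$\bar x$ satisfying a Mangasarian--Fromovitz type condition \eqref{U}. They assumed that
$T$ is compact, and that either $X$ is separable, or $T$ is metrizable and
$\partial g_t(x)$ is upper semicontinuous in $t$. For small $\delta>0$, their conclusion
is that some feasible $x$ within distance $\delta$ of $\bar x$ satisfies
\begin{equation}\label{eq:STW}
0\in\sum_{i\in I}\lambda_i\partial f_i(x)
+\R_+\clconv\bigcup_{t\in T(x)}\partial g_t(x)+N(x;\Omega)
+\frac1\delta\max_{i\in I}\xi_i\,B_{X^*},
\end{equation}
where $T(x):=\{t\mid g_t(x)=G(x)\}$ and the closure is weak$^*$. For quasi Pareto
solutions they obtained finitely many multipliers by assuming that the convex hull is
already closed \cite[Theorem 3.2]{STW}. The case of finite $T$ was treated by Chuong
and Kim \cite{CK}. In later work such as \cite{HTT}, finitely many multipliers come
from a qualification condition which postulates that every normal to $C$ is generated
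by finitely many constraints and a normal to $\Omega$.

The closest results that avoid such assumptions come from the calculus of suprema.
Clarke's formula \cite[Theorem 2.8.2]{Clarke} replaces $\partial g_t(x)$ by a larger
set, which collects limits of subgradients of neighboring constraints at neighboring
points. Mordukhovich and Nghia \cite{MN13,MN14} and P\'erez-Aros \cite{PA} allow
arbitrary index sets in Asplund spaces. Their fuzzy estimates hold up to a weak$^*$
neighborhood of the origin, at points which depend on that neighborhood; see
\cite[Corollary 3.9]{PA}. The norm estimate in \cite[Proposition 3.6]{PA} requires a
robust minimum, that is, a minimax equality.

In this paper, $X$ is any separable Banach space and the $g_t$ are locally Lipschitz
uniformly in $t$. Our main result, Theorem \ref{thm:main}, has the following features.
\begin{enumerate}[(a)]
\item For an arbitrary set $T$, it gives a KKT inclusion at one feasible point, with one
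finitely additive multiplier and a residual measured in norm.
\item If $T$ is compact and the values $g_t(x)$ are continuous in $t$, the inclusion can
be written with the sets $\partial g_t(x)$ themselves. If moreover $X$ does not contain
$\ell_1$, the closure in \eqref{eq:STW} disappears and finitely many multipliers
suffice. This condition on $X$ is necessary (Theorem \ref{thm:l1}).
\item Condition \eqref{U} is weakened to the requirement that $\bar x$ be a limit of
strictly feasible points, every $\delta>0$ is allowed, and $\max_i\xi_i$ is replaced by
the optimal quantity $\sum_i\lambda_i\xi_i$.
\end{enumerate}
We allow an arbitrarily small tolerance $\varepsilon$ in the residual and in the
activity of the constraints. Some tolerance in activity is unavoidable: Example
\ref{ex:active} shows that separability of $X$ does not justify the use of $T(x)$ in
\cite{STW}. The main new ingredient is Proposition \ref{prop:principle}, which yields
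(a) and, with classical theorems, (b). Part (c) comes from a barrier argument.

Section \ref{sec:prelim} fixes the notation and proves the variational principle.
Section \ref{sec:opt} contains the optimality conditions and the examples. Cone
constraints and supremum functions are treated in Section \ref{sec:appl}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Approximate Pareto solutions}

For $a,b\in\R^m$, the relation $a<b$ means that $a_i<b_i$ for all $i\in I$. We put
$\Lambda:=\{\lambda\in\R^m_+\mid\sum_{i\in I}\lambda_i=1\}$.

\begin{definition}[see \cite{Loridan,STW}]
Let $\xi\in\R^m_+$. A point $\bar x\in C$ is called
\begin{enumerate}[(i)]
\item a \emph{$\xi$-weakly Pareto solution} of \eqref{VP} if no $u\in C$ satisfies
$f(u)+\xi<f(\bar x)$;
\item a \emph{$\xi$-quasi-weakly Pareto solution} of \eqref{VP} if no $u\in C$ satisfies
$f(u)+\|u-\bar x\|\xi<f(\bar x)$.
\end{enumerate}
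\end{definition}

The case $\xi=0$, that of weakly Pareto solutions, is included throughout.

\subsection{Normals and subdifferentials}

We denote by $B(x,r)$ the closed ball with center $x$ and radius $r$, by $B_{X^*}$ the
closed dual unit ball, by $d_\Omega$ the distance to $\Omega$, and by $\clconv$ the
weak$^*$-closed convex hull. For a function $\varphi$ which is Lipschitz near $x$, the
Clarke directional derivative and subdifferential are
\[
\varphi^\circ(x;d):=\limsup_{u\to x,\ s\downarrow0}\frac{\varphi(u+sd)-\varphi(u)}{s},
\qquad
\partial\varphi(x):=\{x^*\in X^*\mid\langle x^*,\cdot\rangle\leqq\varphi^\circ(x;\cdot)\}.
\]
For $x\in\Omega$, the Clarke tangent cone is
$T(x;\Omega):=\{d\mid d_\Omega^\circ(x;d)=0\}$. Its polar is the normal cone
$N(x;\Omega)$, which contains $\partial d_\Omega(x)$. We use the rules for finite sums
and finite maxima and the exact penalization principle
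\cite[Propositions 2.3.3, 2.3.12 and 2.4.3]{Clarke}, together with the following
results.

\begin{lemma}[see \cite{Ekeland}]\label{lem:ekeland}
Let $F$ be a lower semicontinuous function, bounded from below, from a complete metric
space $(M,\varrho)$ to $\R\cup\{+\infty\}$. If $F(a_0)<+\infty$ and $\gamma>0$, there
is $a\in M$ such that $F(a)\leqq F(a_0)$ and $F(b)\geqq F(a)-\gamma\varrho(a,b)$ for all
$b\in M$.
\end{lemma}

\begin{lemma}[{see \cite[Theorem 2.7.2]{Clarke}}]\label{lem:integral}
Let $X$ be separable and let $\mu$ be a finite positive measure on $S$. Let
$\varphi_t$, $t\in S$, have a common Lipschitz constant on a neighborhood of $x$, and
let $t\mapsto\varphi_t(u)$ be integrable for each $u$ in this neighborhood. Then for
each $x^*\in\partial\big(\int_S\varphi_t\,d\mu\big)(x)$ there are
$x_t^*\in\partial\varphi_t(x)$, defined for $\mu$-almost all $t$, such that
$t\mapsto\langle x_t^*,v\rangle$ is integrable and
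$\langle x^*,v\rangle=\int_S\langle x_t^*,v\rangle\,d\mu$ for every $v\in X$.
\end{lemma}

We say that $X$ \emph{contains $\ell_1$} if some closed subspace of $X$ is isomorphic to
$\ell_1$. Spaces with separable dual do not contain $\ell_1$.

\begin{lemma}\label{lem:l1}
Let $X$ be separable.
\begin{enumerate}[\rm(i)]
\item {\rm(Odell and Rosenthal \cite{OR})} If $X$ does not contain $\ell_1$, every
element of $X^{**}$ is the weak$^*$ limit of a bounded sequence in $X$.
\item {\rm(Pe{\l}czy\'nski \cite{Pel})} If $X$ contains $\ell_1$, there is a bounded
linear surjection from $X$ onto $C[0,1]$.
\end{enumerate}
\end{lemma}

\subsection{A variational principle for convex families}

Let $U\subset X$ be open, let $L,\eta>0$, and let $\cH$ be a nonempty convex set of
$L$-Lipschitz real functions on $U$. The members of $\cH$ need not be convex functions.

\begin{definition}
A point $x\in U$ is \emph{$\eta$-critical for $\cH$} if there is $\sigma\in[0,\eta)$
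such that
\begin{equation}\label{eq:critical}
\sup_{h\in\cH}\,[h(u)-h(x)]\geqq-\sigma\|u-x\|\quad\text{for all $u$ near $x$}.
\end{equation}
\end{definition}

In \eqref{eq:critical}, the function that prevents descent depends on $u$. We want one
function that does so in all directions. The next lemma settles one direction by
cutting $\cH$ with a half-space, while keeping a critical point.

\begin{lemma}\label{lem:cut}
Let $x$ be $\eta$-critical for $\cH$, let $\|d\|=1$, and let $r>0$. Then there are
$x'\in U\cap B(x,r)$ and a finite convex combination $q$ of functionals
\[
h\mapsto\frac{h(u+sd)-h(u)}{s},\qquad \|u-x\|\leqq r,\quad 0<s\leqq r,\quad u,\,u+sd\in U,
\]
such that $\cH':=\{h\in\cH\mid q(h)\geqq-\eta\}$ is nonempty and $x'$ is $\eta$-critical
for $\cH'$.
\end{lemma}

\begin{proof}
Choose $\sigma\in[0,\eta)$ and $\rho\in(0,r]$ so that $B(x,2\rho)\subset U$ and the
inequality in \eqref{eq:critical} holds on $B(x,\rho)$. Choose $\gamma>0$ with
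$\sigma_1:=\sigma+2\gamma(1+L)<\eta$, and put
\[
\beta:=\frac{\eta-\sigma_1}{2},\qquad \kappa:=\frac{\gamma\rho}{4L}.
\]
We work in the Banach space $Z$ of bounded affine functions on $\cH$ with the supremum
norm. The functional $\Gamma(z):=\sup_{h\in\cH}z(h)$ is sublinear and $1$-Lipschitz on
$Z$. Define an $L$-Lipschitz map $e\colon U\to Z$ by $e(u)(h):=h(u)-h(x)$, and let $Q$
be the norm-closed convex hull in $Z$ of the quotients
\[
D(u,s):=\frac{e(u+sd)-e(u)}{s},\qquad u\in B(x,\rho),\quad 0<s\leqq\rho .
\]
All elements of $Q$ have norm at most $L$.

\emph{Step 1: minimizing over the point and the quotient together.}
Give $B(x,\rho)\times Q$ the complete metric $\|u-\tilde u\|+\kappa\|p-\tilde p\|$, and
set
\[
\Theta(u,p):=\Gamma\big(e(u)-\kappa p\big)+(\sigma+\gamma)\|u-x\|.
\]
This function is continuous, $\Theta(x,p)\leqq\kappa L$, and
$\Theta(u,p)\geqq\gamma\|u-x\|-\kappa L$ by \eqref{eq:critical}. Apply Lemma
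\ref{lem:ekeland} with the constant $\gamma$, starting from any pair $(x,p)$. The
resulting pair $(x',p')$ satisfies $\|x'-x\|\leqq2\kappa L/\gamma=\rho/2$ and
\begin{equation}\label{eq:ek}
\Gamma\big(e(w)-\kappa p\big)-\Gamma\big(e(x')-\kappa p'\big)
\geqq-(\sigma+2\gamma)\|w-x'\|-\gamma\kappa\|p-p'\|
\end{equation}
for all $(w,p)\in B(x,\rho)\times Q$.

\emph{Step 2: a compensated variation.}
Let $\tau:=\|u-x'\|>0$ and $s\geqq0$ satisfy $\tau+s\leqq\min\{\kappa,\rho/2\}$. In
\eqref{eq:ek}, take
\[
w:=u+sd\in B(x,\rho),\qquad
p:=\Big(1-\frac s\kappa\Big)p'+\frac s\kappa D(u,s)\in Q,
\]
with $p:=p'$ if $s=0$. The term $e(u+sd)$ cancels:
\[
e(w)-\kappa p=e(u)-\kappa p'+sp'.
\]
Also $\|w-x'\|\leqq\tau+s$ and $\kappa\|p-p'\|\leqq2Ls$. Since $\Gamma$ is subadditive,
\eqref{eq:ek} gives
\begin{equation}\label{eq:variation}
\Gamma\big(e(u)-e(x')+sp'\big)\geqq-\sigma_1(\tau+s).
\end{equation}

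\emph{Step 3: separation in the plane.}
Let $q$ be a finite convex combination of the quotients $D(\cdot,\cdot)$ with
$\|q-p'\|\leqq\beta$. Choose $\theta_0\in(0,1)$ with $2L(1-\theta_0)<\beta$. Fix any $u$
such that
\[
0<\tau:=\|u-x'\|\leqq(1-\theta_0)\min\{\kappa,\rho/2\},
\]
and put $a:=(e(u)-e(x'))/\tau$. For $\theta\in[0,\theta_0]$ we may use
\eqref{eq:variation} with $s=\theta\tau/(1-\theta)$. Dividing by
$\tau+s=\tau/(1-\theta)$ gives $\Gamma((1-\theta)a+\theta p')\geqq-\sigma_1$. As
$\|a-p'\|\leqq2L$, it follows that
\begin{equation}\label{eq:alltheta}
\Gamma\big((1-\theta)a+\theta p'\big)>-\sigma_1-\beta\qquad\text{for all }\theta\in[0,1].
\end{equation}
The set $\{(a(h),p'(h))\mid h\in\cH\}\subset\R^2$ is convex. If it missed the open
quadrant $(-\sigma_1-\beta,\infty)^2$, separation would give $\theta\in[0,1]$ with
$(1-\theta)a+\theta p'\leqq-\sigma_1-\beta$ on $\cH$, contrary to \eqref{eq:alltheta}.
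So some $h\in\cH$ has $a(h)>-\sigma_1-\beta$ and $p'(h)>-\sigma_1-\beta$. The second
inequality gives $q(h)>-\sigma_1-2\beta=-\eta$, so $h\in\cH'$. The first reads
$h(u)-h(x')>-(\sigma_1+\beta)\|u-x'\|$. Since $\sigma_1+\beta<\eta$ and $q$ does not
depend on $u$, the lemma is proved.
\end{proof}

\begin{proposition}[Variational principle]\label{prop:principle}
Let $X$ be separable and let $\cH$ be compact in the topology of pointwise convergence.
If some $z\in U$ is $\eta$-critical for $\cH$, then there are $h\in\cH$ and $x\in U$
such that
\[
0\in\partial h(x)+\eta B_{X^*}
\]
and $x$ is a limit of points which are $\eta$-critical for $\cH$.
\end{proposition}

\begin{proof}
Fix $r>0$ with $B(z,r)\subset U$. Let $(d_k)_{k\geqq1}$ list each element of a countable
dense subset $E$ of the unit sphere infinitely often. Put $x_0:=z$ and $\cH_0:=\cH$. For
$k\geqq1$, apply Lemma \ref{lem:cut} to $x_{k-1}$, $\cH_{k-1}$, $d_k$ and $2^{-k}r$. We
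get a functional $q_k$ and a point $x_k$ which is $\eta$-critical for
\[
\cH_k:=\{h\in\cH_{k-1}\mid q_k(h)\geqq-\eta\},
\]
and hence for $\cH$. The points $x_k$ converge to some $x\in B(z,r)$. Each $q_k$ is a
finite linear combination of evaluations, so the sets $\cH_k$ are nonempty, convex,
compact and decreasing. Choose $h\in\bigcap_k\cH_k$.

Since $q_k(h)\geqq-\eta$, at least one of the quotients averaged in $q_k$ satisfies
\[
\frac{h(u_k+s_kd_k)-h(u_k)}{s_k}\geqq-\eta,\qquad
\|u_k-x_{k-1}\|\leqq2^{-k}r,\quad0<s_k\leqq2^{-k}r.
\]
Here $u_k\to x$ and $s_k\to0$, so $h^\circ(x;d)\geqq-\eta$ for all $d\in E$. The
continuous sublinear function $h^\circ(x;\cdot)+\eta\|\cdot\|$ is therefore nonnegative
on $X$. The sum rule of convex analysis at the origin gives the assertion.
\end{proof}

\section{Optimality conditions}\label{sec:opt}

From now on $C\ne\emptyset$, and we make two standing assumptions:
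\begin{enumerate}[({H}1)]
\item $X$ is separable;
\item each point of $X$ has a neighborhood on which all $g_t$, $t\in T$, are Lipschitz
with a common constant.
\end{enumerate}
By (H2), the sets $\{G<+\infty\}$ and $\{G=+\infty\}$ are both open. Hence $G$ is finite
and locally Lipschitz on $X$. Some assertions also use the condition
\begin{equation}\label{Cc}\tag{$\mathcal C$}
\text{$T$ is a compact Hausdorff space and $t\mapsto g_t(u)$ is continuous for each
$u\in X$.}
\end{equation}
Let $C_0:=\{u\in\Omega\mid G(u)<0\}$. Our constraint qualification at $\bar x\in C$ is
\begin{equation}\label{S}\tag{$\mathcal S$}
\bar x\in\mathrm{cl}\,C_0 .
\end{equation}

For a nonempty set $S\subset T$, let $\ba_+(S)$ be the cone of finite nonnegative
finitely additive measures on the subsets of $S$. These are the positive linear
functionals on $\ell_\infty(S)$, and $\|\mu\|=\mu(S)$. If $t\mapsto g_t(x)$ is bounded
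on $S$, then by (H2) the function
\[
g_\mu(u):=\int_S g_t(u)\,d\mu(t)
\]
is defined and Lipschitz near $x$.

\begin{theorem}\label{thm:main}
Let $\xi\in\R^m_+$, and let $\bar x$ be a $\xi$-weakly Pareto solution of \eqref{VP}
satisfying \eqref{S}. Let $\delta>0$ and $\varepsilon>0$ be arbitrary, and put
\[
\psi_i(u):=f_i(u)-f_i(\bar x)+\frac{\xi_i}{\delta}\|u-\bar x\|,\qquad
\psi:=\max_{i\in I}\psi_i .
\]
Then there are $x\in C_0$, $\lambda\in\Lambda$, a nonempty set $S\subset T$ and
$\mu\in\ba_+(S)$ such that, with $R:=\frac1\delta\sum_{i\in I}\lambda_i\xi_i+\varepsilon$,
\begin{align}
&0\in\sum_{i\in I}\lambda_i\partial f_i(x)+\partial g_\mu(x)+N(x;\Omega)+RB_{X^*},
\label{eq:kkt}\\
&G(x)-g_t(x)\leqq\varepsilon,\qquad\|\mu\|\,|g_t(x)|\leqq\varepsilon,\qquad t\in S,
\label{eq:compl}\\
&\|x-\bar x\|<\delta,\qquad\psi(x)<\varepsilon,\qquad
\lambda_i[\psi_i(x)-\psi(x)]=0,\quad i\in I.\label{eq:loc}
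\end{align}
Moreover, the following assertions hold.
\begin{enumerate}[\rm(i)]
\item Under \eqref{Cc}, one can take $S$ compact and $\mu$ a Radon measure on $S$, and
then
\begin{equation}\label{eq:kkt-cl}
0\in\sum_{i\in I}\lambda_i\partial f_i(x)
+\|\mu\|\,\clconv\bigcup_{t\in S}\partial g_t(x)+N(x;\Omega)+RB_{X^*}.
\end{equation}
\item If \eqref{Cc} holds and $X$ does not contain $\ell_1$, then there are $x\in C_0$,
$\lambda\in\Lambda$, a finite set $S\subset T$ and $\mu\in\R_+^S$ satisfying
\eqref{eq:compl}, \eqref{eq:loc} and
\begin{equation}\label{eq:kkt-fin}
0\in\sum_{i\in I}\lambda_i\partial f_i(x)+\sum_{t\in S}\mu_t\partial g_t(x)
+N(x;\Omega)+RB_{X^*}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Step 1 combines a max-type scalarization and Ekeland's principle, as in \cite{CK,STW},
with the classical barrier idea \cite{FM}.

\emph{Step 1: a multiplier for $G$.}
For each $u\in C$ there is $i\in I$ with $f_i(u)+\xi_i\geqq f_i(\bar x)$, and then
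$\psi_i(u)\geqq\xi_i(\|u-\bar x\|/\delta-1)$. Thus $\psi$ is bounded from below on $C$,
and
\begin{equation}\label{eq:outside}
\psi(u)\geqq0\quad\text{whenever $u\in C$ and $\|u-\bar x\|\geqq\delta$}.
\end{equation}
For $s<0$ let $b(s):=\log(1-1/s)$. Then $b>0$, $b(s)\to+\infty$ as $s\uparrow0$, and
$b'(s)=1/(|s|(1+|s|))$. For $\tau>0$ define
\[
F(u):=\psi(u)+\frac\varepsilon4\|u-\bar x\|+\tau b(G(u))\quad\text{for }u\in C_0,
\]
and $F:=+\infty$ outside $C_0$. This function is lower semicontinuous and bounded from
below on $X$. Since $\psi(\bar x)=0$, condition \eqref{S} lets us choose first
$u_0\in C_0$ and then $\tau\in(0,\varepsilon/2)$ so that
$F(u_0)<\frac\varepsilon4\min\{1,\delta\}$. Lemma \ref{lem:ekeland} gives $z\in C_0$
with $F(z)\leqq F(u_0)$ and $F\geqq F(z)-\frac\varepsilon4\|\cdot-z\|$. In particular
$\psi(z)<\varepsilon$, and $\|z-\bar x\|<\delta$ by \eqref{eq:outside}.

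Put $\nu:=\tau b'(G(z))>0$, so that $\nu|G(z)|<\varepsilon/2$. As $G$ is Lipschitz near
$z$,
\[
\tau b(G(u))-\tau b(G(z))=\nu\,[G(u)-G(z)]+o(\|u-z\|).
\]
All points of $\Omega$ near $z$ lie in $C_0$. Therefore
\begin{equation}\label{eq:step1}
\psi(u)+\nu G(u)\geqq\psi(z)+\nu G(z)-\tfrac34\varepsilon\|u-z\|
\quad\text{for all $u\in\Omega$ near $z$}.
\end{equation}
Let $\ell$ be a common Lipschitz constant of the functions $\psi+\nu g_t$, $t\in T$,
near $z$, and put $k:=\ell+2\varepsilon$. By exact penalization, the function
$H:=\psi+\nu G+kd_\Omega$ satisfies
\begin{equation}\label{eq:penalty}
H(u)\geqq H(z)-\tfrac34\varepsilon\|u-z\|\quad\text{for all $u\in X$ near $z$}.
\end{equation}

\emph{Step 2: the nearly active constraints.}
Choose $\gamma>0$ with $2\gamma\leqq\varepsilon$ and $4\nu\gamma\leqq\varepsilon$, and
set
\[
S:=\{t\in T\mid g_t(z)\geqq G(z)-\gamma\}.
\]
Take an open ball $U$ around $z$ on which the constant $\ell$ is valid and such that,
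for all $u\in U$,
\[
\|u-\bar x\|<\delta,\qquad\psi(u)<\varepsilon,\qquad G(u)<0,\qquad
\sup_{t\in T}|g_t(u)-g_t(z)|\leqq\gamma/3 .
\]
Let $u\in U$. If $t\notin S$, then $g_t(u)\leqq G(z)-2\gamma/3\leqq G(u)-\gamma/3$.
Hence $G=\sup_{t\in S}g_t$ on $U$. If $t\in S$, then $0>g_t(u)\geqq G(z)-4\gamma/3$, and
so
\begin{equation}\label{eq:step2}
G(u)-g_t(u)\leqq2\gamma\leqq\varepsilon,\qquad
\nu|g_t(u)|\leqq\nu|G(z)|+2\nu\gamma\leqq\varepsilon .
\end{equation}

\emph{Step 3: one multiplier at one point.}
Consider the following family of functions on $U$:
\[
\cH:=\{\psi+g_\mu+kd_\Omega\mid\mu\in\ba_+(S),\ \|\mu\|=\nu\}.
\]
It is convex and its members are $(\ell+k)$-Lipschitz. It is compact for pointwise
convergence by the Banach--Alaoglu theorem. Using Dirac measures, we see that
$\sup_{h\in\cH}[h(u)-h(z)]\geqq H(u)-H(z)$. So $z$ is $\varepsilon$-critical for $\cH$
by \eqref{eq:penalty}.

Every $\varepsilon$-critical point for $\cH$ lies in $\Omega$. To see this, let
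$y\in U\setminus\Omega$, fix a small $\theta\in(0,1)$, and put $u:=y+\theta(w-y)$ with
$w\in\Omega$. Then $d_\Omega(u)\leqq\|w-y\|-\|u-y\|$ and
$\|u-y\|\geqq\theta d_\Omega(y)$. If $\|w-y\|$ is close enough to $d_\Omega(y)$, we get
\[
k\,[d_\Omega(u)-d_\Omega(y)]\leqq-(\ell+\varepsilon)\|u-y\|.
\]
Since $\psi+g_\mu$ is $\ell$-Lipschitz, $h(u)-h(y)\leqq-\varepsilon\|u-y\|$ for all
$h\in\cH$. As $\theta$ is arbitrarily small, $y$ is not $\varepsilon$-critical.

Proposition \ref{prop:principle} and the closedness of $\Omega$ now give
$x\in U\cap\Omega\subset C_0$ and $\mu\in\ba_+(S)$ with $\|\mu\|=\nu$ such that
\[
0\in\partial(\psi+g_\mu+kd_\Omega)(x)+\varepsilon B_{X^*}
\subset\partial\psi(x)+\partial g_\mu(x)+N(x;\Omega)+\varepsilon B_{X^*}.
\]
By the maximum and sum rules, each element of $\partial\psi(x)$ belongs to
$\sum_i\lambda_i[\partial f_i(x)+\delta^{-1}\xi_iB_{X^*}]$ for some $\lambda\in\Lambda$
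with $\lambda_i[\psi_i(x)-\psi(x)]=0$ for all $i$. This proves \eqref{eq:kkt} and
\eqref{eq:loc}. Condition \eqref{eq:compl} follows from \eqref{eq:step2}.

\emph{Step 4: proof of} (i).
Under \eqref{Cc} the set $S$ is compact. The restriction of $\mu$ to the continuous
functions on $S$ is given by a Radon measure of mass $\nu$, which defines the same
function $g_\mu$. We denote it by $\mu$ again. Let $W:=\bigcup_{t\in S}\partial g_t(x)$
and $x^*\in\partial g_\mu(x)$. Lemma \ref{lem:integral} gives $x_t^*\in W$ such that
\begin{equation}\label{eq:bary}
\langle x^*,v\rangle=\int_S\langle x_t^*,v\rangle\,d\mu(t)
\leqq\nu\sup_{w^*\in W}\langle w^*,v\rangle\qquad\text{for all }v\in X.
\end{equation}
By separation, $x^*\in\nu\,\clconv\,W$, and \eqref{eq:kkt-cl} follows.

\emph{Step 5: proof of} (ii).
Carry out Steps 1--4 with $\varepsilon/2$ in place of $\varepsilon$. The set $W$ is
bounded by (H2). By Lemma \ref{lem:l1}(i) and dominated convergence, the equality in
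\eqref{eq:bary}, and hence the inequality, holds for all $v\in X^{**}$. So every
$x^*\in\partial g_\mu(x)$ lies in the norm closure of $\nu\,\mathrm{conv}\,W$. Since each
$\partial g_t(x)$ is convex, the element $x^*$ occurring in \eqref{eq:kkt} belongs to
\[
\sum_{t\in S'}\mu_t'\partial g_t(x)+\frac\varepsilon2B_{X^*}
\]
for a finite set $S'\subset S$ and numbers $\mu'_t\geqq0$ with sum $\nu$. The pair
$(S',\mu')$ has the required properties.
\end{proof}

\begin{remark}\label{rem:main}
\begin{enumerate}[(i)]
\item The inequality $\psi(x)<\varepsilon$ shows that no objective increases by more
than $\varepsilon$ in passing from $\bar x$ to $x$. Condition \eqref{eq:compl} implies
$\int_S|g_t(x)|\,d\mu\leqq\varepsilon$, an approximate complementarity condition of the
kind used in \cite{AMS}.
\item The term $\delta^{-1}\sum_i\lambda_i\xi_i$ cannot be reduced. Take $X=\Omega=\R$,
$g_t\equiv-1$, $f_i(u):=\xi_i\max\{-u/\delta,-1\}$ and $\bar x=0$. Then $\bar x$ is a
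$\xi$-weakly Pareto solution, and
$\sum_i\lambda_if_i'(x)=-\delta^{-1}\sum_i\lambda_i\xi_i$ whenever $|x|<\delta$.
\item The range of $\delta$ matters. Once $\max_i\xi_i/\delta$ exceeds the local
Lipschitz constants of the $f_i$, the inclusion \eqref{eq:STW} holds at $x=\bar x$ with
zero constraint multiplier, whether or not $\bar x$ is an approximate solution.
\item Step 1 does not use (H1). Consider any Banach space and any system for which the
estimate $\partial G(u)\subset\clconv\bigcup_{t\in T(u)}\partial g_t(u)$ used in
\cite{STW} is valid. Then \eqref{eq:penalty} and the sum and maximum rules give
\eqref{eq:kkt-cl} at $x=z$, with $S=T(z)$ and $\|\mu\|=\nu$. So the improvements listed
in (c) of the Introduction hold in that setting too.
\end{enumerate}
\end{remark}

The constraint qualification of \cite{STW} is
\begin{equation}\label{U}\tag{$\mathcal U$}
G^\circ(\bar x;d)<0\quad\text{for some }d\in T(\bar x;\Omega).
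\end{equation}
It implies \eqref{S}, and it keeps the multipliers bounded as $\varepsilon\downarrow0$.

\begin{proposition}\label{prop:U}
If \eqref{U} holds at $\bar x\in C$, then so does \eqref{S}. Moreover, there are
$\delta_0,M>0$, independent of $\xi$ and $\varepsilon$, such that for
$\delta\leqq\delta_0$ the multipliers in Theorem \ref{thm:main} can be chosen with
$\|\mu\|\leqq M(1+\delta^{-1}\max_i\xi_i+\varepsilon)$.
\end{proposition}

\begin{proof}
We may assume that $\|d\|=1$ and $G^\circ(\bar x;d)<-3a$ with $a>0$. Let $L$ be a
Lipschitz constant of $G$ and all $f_i$ on a ball $B(\bar x,3\delta_0)$, and take
$\theta\in(0,1]$ with $L\theta\leqq a$. After decreasing $\delta_0$, we have
\[
G(u+sd)\leqq G(u)-3as,\qquad d_\Omega(u+sd)<\theta s
\]
for $u\in\Omega\cap B(\bar x,\delta_0)$ and $0<s<\delta_0$. Choose $u_s\in\Omega$ with
$\|u_s-u-sd\|<\theta s$. Then $\|u_s-u\|\leqq2s$ and $G(u_s)\leqq G(u)-2as$. Taking
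$u=\bar x$ gives \eqref{S}. Taking $u=z$ and inserting $u_s$ in \eqref{eq:step1} for
small $s$ gives $a\nu\leqq L+\delta^{-1}\max_i\xi_i+\varepsilon$.
\end{proof}

On $X=\Omega=\R$, the constraint $u^3\leqq0$ satisfies \eqref{S} but not \eqref{U} at
$0$. Condition \eqref{S} cannot be omitted: for $f(u)=u$ and the constraint
$u^2\leqq0$, the inclusion \eqref{eq:kkt} fails at the only feasible point when $R<1$.

We next show that the assumption on $X$ in Theorem \ref{thm:main}(ii) is exact. The
result is a nonlinear counterpart of Haydon's theorem \cite{Haydon}, which characterizes
the spaces not containing $\ell_1$ by the property that each weak$^*$-compact convex
subset of the dual is the norm-closed convex hull of its extreme points.

\begin{theorem}\label{thm:l1}
For a separable Banach space $X$, the following assertions are equivalent.
\begin{enumerate}[\rm(i)]
\item $X$ does not contain $\ell_1$.
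\item The conclusion of Theorem \ref{thm:main}{\rm(ii)} holds for every problem
\eqref{VP} on $X$ satisfying {\rm(H2)} and \eqref{Cc}, every $\xi\in\R^m_+$, every
$\xi$-weakly Pareto solution satisfying \eqref{S}, and all $\delta,\varepsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
It remains to show that (ii) fails if $X$ contains $\ell_1$. Let $A\colon X\to C[0,1]$
be a surjection given by Lemma \ref{lem:l1}(ii). There is $c>0$ with
$\|A^*\pi\|\geqq c\|\pi\|$ for all $\pi\in C[0,1]^*$. Take $m=1$, $\Omega=X$, $T=[0,1]$,
and
\[
g_t(u):=(Au)(t),\qquad f(u):=-\int_0^1(Au)(t)\,dt .
\]
Then $\bar x=0$ minimizes $f$ on $C$, and \eqref{U} holds with any $d$ such that
$Ad\equiv-1$. A finitely supported measure $\mu$ and the Lebesgue measure $\pi_0$ are
mutually singular. Hence, for every $x$,
\[
\Big\|\nabla f(x)+\sum_t\mu_t\nabla g_t(x)\Big\|=\|A^*(\mu-\pi_0)\|\geqq c .
\]
So \eqref{eq:kkt-fin} fails whenever $\xi/\delta+\varepsilon<c$.
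\end{proof}

For quasi solutions the point $x$ can be taken arbitrarily close to $\bar x$. For convex
problems the resulting condition is also sufficient.

\begin{theorem}\label{thm:quasi}
Let $\xi\in\R^m_+$ and let $\bar x\in C$ satisfy \eqref{S}.
\begin{enumerate}[\rm(i)]
\item Let $\bar x$ be a $\xi$-quasi-weakly Pareto solution of \eqref{VP}. Then for each
$\varepsilon>0$ there are $x\in C_0\cap B(\bar x,\varepsilon)$, $\lambda\in\Lambda$,
$S\subset T$ and $\mu\in\ba_+(S)$ satisfying \eqref{eq:kkt} and \eqref{eq:compl} with
$R=\sum_i\lambda_i\xi_i+\varepsilon$. Under the assumptions of Theorem
\ref{thm:main}{\rm(i)} or {\rm(ii)}, one can replace \eqref{eq:kkt} by
\eqref{eq:kkt-cl} or \eqref{eq:kkt-fin}, respectively.
\item If $\Omega$ and all $f_i$ and $g_t$ are convex, the first conclusion of {\rm(i)}
implies that $\bar x$ is a $\xi$-quasi-weakly Pareto solution of \eqref{VP}.
\end{enumerate}
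\end{theorem}

\begin{proof}
(i) The point $\bar x$ is an $\varepsilon\xi$-weakly Pareto solution of the problem in
which $\Omega$ is replaced by $\Omega':=\Omega\cap B(\bar x,\varepsilon)$, and \eqref{S}
still holds. Apply Theorem \ref{thm:main} with $\delta=\varepsilon$. Since
$\|x-\bar x\|<\varepsilon$, we have $N(x;\Omega')=N(x;\Omega)$.

(ii) Fix $u\in C$ and $\varepsilon>0$, and take $x,\lambda,S,\mu$ as in (i). For
$t\in S$ and $\theta\in(0,1)$, convexity gives
\[
\frac{g_t(x+\theta(u-x))-g_t(x)}{\theta}\leqq g_t(u)-g_t(x)\leqq|g_t(x)|.
\]
The function $g_\mu$ is convex near $x$. Integrating for small $\theta$ and using
\eqref{eq:compl}, we get $\langle x^*,u-x\rangle\leqq\varepsilon$ for all
$x^*\in\partial g_\mu(x)$. Testing \eqref{eq:kkt} with $u-x$ now yields
\[
\max_{i\in I}\big[f_i(u)-f_i(x)+\xi_i\|u-x\|\big]\geqq-\varepsilon(1+\|u-x\|).
\]
Letting $\varepsilon\downarrow0$ excludes $f(u)+\|u-\bar x\|\xi<f(\bar x)$.
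\end{proof}

The following example shows that $S$ cannot be required to lie in $T(x)$, even for
smooth constraints in the plane.

\begin{example}\label{ex:active}
Let $X$ be the Euclidean plane with points $x=(s,v)$. Take $\Omega=[-1,1]\times\R$,
$T=[0,1]$, $m=1$, $f(x):=-v$, and
\[
g_0(x):=v-s,\qquad g_t(x):=v-s+2t\,\omega(s/t)\ \ (t>0),\qquad
\omega(r):=\frac{4r-2}{1+r^2}.
\]
Since $\omega$ and $\omega'$ are bounded, (H2) and \eqref{Cc} hold. We have
$\omega(r)<0$ for $r\leqq0$, $\omega'(1)=1$, and
\[
r-\omega(r)=\frac{(r-1)^2(r+2)}{1+r^2}.
\]
Hence $G(x)=v+|s|$ on $\Omega$. If $s\leqq0$, then $T(x)=\{0\}$ and
$\nabla g_0(x)=(-1,1)$. If $0<s\leqq1$, then $T(x)=\{s\}$, and the active constraint has
gradient $(1,1)$. The point $\bar x=0$ minimizes $f$ on $C$, and \eqref{U} holds with
$d=(0,-1)$.

The distance from $-\nabla f=(0,1)$ to each ray $\R_+(\pm1,1)$ is $1/\sqrt2$. So
\eqref{eq:STW} fails at every point of $B(\bar x,\delta)$ when $\sqrt2\,\xi<\delta<1$.
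Thus the bound on $\delta$ in \cite[Theorem 3.1]{STW} cannot be independent of $\xi$, as
it is in the proof given there. The conclusion of \cite[Theorem 3.2]{STW} fails for
$0<\xi<1/\sqrt2$, although its stated hypotheses hold. In both cases the cause is that
the estimate for $\partial G$ quoted in Remark \ref{rem:main}(iv) does not follow from
separability. Theorems \ref{thm:main} and \ref{thm:quasi} apply to this problem.
\end{example}

Condition \eqref{Cc} cannot be omitted from assertions (i) and (ii) of Theorem
\ref{thm:main}.

\begin{example}\label{ex:c0}
Let $X=\Omega=\R^2\times c_0$ with the maximum norm and points $x=(s,v,y)$. This space
has a separable dual. Take $T=\{1,2,\ldots\}$, $m=1$, $f(x):=-v$, and
\[
g_n(x):=v+|s-1/n|-1/n-y_n .
\]
Letting $n\to\infty$ shows that $v+|s|\leqq0$ on $C$. So $\bar x=0$ is a minimizer, and
\eqref{U} holds with $d=(0,-1,0)$.

Given any $x$, put $w:=(1,1,0)$ if $s\leqq0$. If $s>0$, choose an integer $j\geqq1/s$
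and put $w:=(-1,1,2(e_1+\cdots+e_j))$, where the $e_n$ are the unit vectors of $c_0$. In
the first case $g_n^\circ(x;w)=0$ for all $n$. In the second,
$g_n^\circ(x;w)\leqq1+1-2=0$ for $n\leqq j$, and $g_n^\circ(x;w)=1-1=0$ for $n>j$. Since
$f(w)=-1$ and $\|w\|\leqq2$, both \eqref{eq:kkt-cl} and \eqref{eq:kkt-fin} fail at every
point of $X$ when $R<1/2$. On the other hand, a limit along a free ultrafilter is a
finitely additive multiplier with $g_\mu(x)=v+|s|$, and it satisfies \eqref{eq:kkt}
wherever $s=0$.
\end{example}

We do not know whether (H1) can be removed from Theorem \ref{thm:main}, or whether upper
semicontinuity in $t$ suffices in \eqref{Cc}.

\section{Applications}\label{sec:appl}

\subsection{Cone-constrained vector optimization problems}

Let $Y$ be any normed space, let $K\ne Y$ be a closed convex cone in $Y$ with nonempty
interior, and let $g\colon X\to Y$ be locally Lipschitz. Consider
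\begin{equation}\label{CP}\tag{CP}
\mathrm{Min}_{\,\R^m_+}\ f(x)\quad\text{s.t.}\quad x\in\Omega,\ \ g(x)\in-K .
\end{equation}
Put $K^+:=\{\zeta\in Y^*\mid\langle\zeta,y\rangle\geqq0\text{ for all }y\in K\}$.

\begin{proposition}\label{prop:cone}
Let $\bar x$ be a $\xi$-weakly Pareto solution of \eqref{CP} which is a limit of points
$u\in\Omega$ with $g(u)\in-\mathrm{int}\,K$. Then for all $\delta,\varepsilon>0$ there
are $x\in\Omega$, $\lambda\in\Lambda$ and $\zeta\in K^+$ such that
$\|x-\bar x\|<\delta$, $g(x)\in-\mathrm{int}\,K$,
$|\langle\zeta,g(x)\rangle|\leqq\varepsilon$, and
\[
0\in\sum_{i\in I}\lambda_i\partial f_i(x)+\partial\langle\zeta,g\rangle(x)+N(x;\Omega)
+\Big(\frac1\delta\sum_{i\in I}\lambda_i\xi_i+\varepsilon\Big)B_{X^*}.
\]
\end{proposition}

\begin{proof}
Fix $y_0\in\mathrm{int}\,K$, and put $T:=\{t\in K^+\mid\langle t,y_0\rangle=1\}$ and
$g_t:=\langle t,g\rangle$. The set $T$ is nonempty and bounded, so (H2) holds. By the
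bipolar theorem, $G(u)\leqq\alpha$ if and only if $g(u)-\alpha y_0\in-K$. Hence
\eqref{CP} has the form \eqref{VP}, and $G(u)<0$ if and only if
$g(u)\in-\mathrm{int}\,K$. Take $x,\lambda,S,\mu$ from Theorem \ref{thm:main}, and define
$\langle\zeta,y\rangle:=\int_S\langle t,y\rangle\,d\mu(t)$ for $y\in Y$. Then
$\zeta\in K^+$ and $g_\mu=\langle\zeta,g\rangle$, so the assertion follows from
\eqref{eq:kkt}--\eqref{eq:loc}.
\end{proof}

\begin{remark}
In \cite[Section 4.1]{STW} the map $g$ is $K$-convex. Proposition \ref{prop:cone} needs
no convexity or differentiability of $g$, no compactness of its difference quotients,
and no smoothness of $Y$. For instance, $Y$ may be $C[0,1]$, $L_\infty[0,1]$, or the
space of bounded self-adjoint operators on a Hilbert space with the semidefinite order.
\end{remark}

\subsection{Subgradients of supremum functions}

Recall that $x^*$ is a Fr\'echet subgradient of $G$ at $\bar x$ if
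$G(u)\geqq G(\bar x)+\langle x^*,u-\bar x\rangle-o(\|u-\bar x\|)$.

\begin{proposition}\label{prop:sup}
Let $x^*$ be a Fr\'echet subgradient of $G$ at $\bar x\in X$, let $\varepsilon>0$, and
put $S:=\{t\in T\mid g_t(\bar x)\geqq G(\bar x)-\varepsilon\}$. Then there are
$x\in B(\bar x,\varepsilon)$ and $\mu\in\ba_+(S)$ with $\|\mu\|=1$ such that
$x^*\in\partial g_\mu(x)+\varepsilon B_{X^*}$. If \eqref{Cc} holds and $X$ does not
contain $\ell_1$, then $x$ can be chosen so that
\[
x^*\in\mathrm{conv}\bigcup_{t\in S}\partial g_t(x)+\varepsilon B_{X^*}.
\]
\end{proposition}

\begin{proof}
As in Step 2 of the proof of Theorem \ref{thm:main}, $G=\sup_{t\in S}g_t$ on a small
open ball $U\subset B(\bar x,\varepsilon)$ around $\bar x$. Hence $\bar x$ is
$(\varepsilon/2)$-critical for the family
$\{g_\mu-x^*\mid\mu\in\ba_+(S),\ \|\mu\|=1\}$ on $U$. Proposition \ref{prop:principle}
gives $x\in U$ and $\mu$ with $x^*\in\partial g_\mu(x)+\frac\varepsilon2B_{X^*}$. Under
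the additional assumptions, Steps 4 and 5 of that proof show that $\partial g_\mu(x)$
lies in the norm closure of $\mathrm{conv}\bigcup_{t\in S}\partial g_t(x)$.
\end{proof}

\begin{remark}
The estimates in \cite[Theorem 3.1]{MN13} and \cite[Corollary 3.9]{PA} use smaller
subdifferentials and allow nonseparable Asplund spaces, but their error term is a
weak$^*$ neighborhood. In Proposition \ref{prop:sup} it is a norm ball, and $X$ need not
be Asplund.
\end{remark}

\end{document}
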